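# The Sharp Degree of Polynomial Attention for Reading the Latest Write

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models spend time quadratic in the context length $n$ on softmax attention. One remedy replaces the exponential by a power $z^\beta$, at a cost that grows quickly with the degree $\beta$. Song, Xu and Yin [SXY23] gave two datasets that a polynomial attention layer, with one fixed choice of weights, separates at a degree of order $\log n$ and confuses at much smaller degrees.

We show that such a threshold can be pushed from $\log n$ to nearly $n$, and to an exponential in the bit length of a token, against all choices of weights. Our inputs are lists of $n$ writes to $N$ named variables, each write carrying one of $R$ priorities. The label is the current value of a queried variable. One softmax head of width $O(\log N)$ computes it. For a polynomial attention layer with $H$ heads of width $m$, arbitrary embeddings and an arbitrary numerically stable readout, the least sufficient degree is
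$$(2+o(1))\,\frac{nR}{Hm\log_2 m}$$
over a wide range of parameters. A lower bound of this order holds as soon as $N>Hm$, while every degree suffices when $N\le Hm$. For $R=1$ the lower bound extends to random inputs and to randomized networks.

## 1 Introduction

Large language models are built on the Transformer [VSP+17], in which tokens exchange information through attention. Each token issues a query, scores it against the keys of the context, and receives a weighted average of their values.

**Definition 1.1 (Softmax attention).** Let $x\in\mathbb R^m$ be a query, and let $k_j,v_j\in\mathbb R^m$ be keys and values. With $g(z)=\exp(z)$, the output is
$$\frac{\sum_j g(\langle x,k_j\rangle)\,v_j}{\sum_j g(\langle x,k_j\rangle)}.$$

Evaluating this directly for $n$ queries takes quadratic time. Linear time is possible when $g(\langle x,k\rangle)$ factors through a small feature space [KVPF20]. Kacham, Mirrokni and Zhong [KMZ23] obtain such a factorization by choosing an even power and sketching it.

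**Definition 1.2 (Polynomial attention).** Attention of degree $\beta>0$ is Definition 1.1 with $g(z)=|z|^\beta$. This equals $z^\beta$ when $\beta$ is even or the scores are nonnegative.

For even $\beta$ the exact feature space has dimension $\binom{m+\beta-1}{\beta}$, so it matters how large $\beta$ has to be. In the datasets of [SXY23], one score exceeds the others by a constant factor. It dominates the average once $\beta$ is of order $\log n$. Their failure result for lower degrees concerns one particular network.

This leaves two questions. Can a degree threshold hold against every network? Can it lie far above $\log n$?

### 1.1 Main Result

An input to our task consists of $n$ records and a query. A record has a name in $[N]$, a priority in $[R]$ and a bit. The query is a name. Among the records with that name, the one of highest priority wins, and ties go to the latest. The datasets $\mathcal D_0$ and $\mathcal D_1$ correspond to the two values of the winning bit. For $R=1$, the task is to read the last value written to a variable.

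We allow one layer with $H$ heads of width $m$. Queries and keys are arbitrary functions of token and position, with unbounded real entries, and attention is computed exactly. The readout is also arbitrary, except that it must tolerate an error of $2^{-p}$ relative to the size of the values.

**Theorem 1.3 (Main result, informal version of Theorem 5.4).**

- One head of width $O(\log N)$ and degree $O(nR)$ separates $\mathcal D_0$ and $\mathcal D_1$ with constant margin.
- If $N>Hm$ and $Hm(p+\log n)=o(n)$, every network that separates them has degree $\Omega(nR/(Hm\log m))$.
- If also $N\ge 2Hm$, $\log\log N=o(\log m)$ and $\log n=o(p)$, the least sufficient degree is $(2+o(1))\,nR/(Hm\log_2 m)$.

Take $R=1$, and let $H,m,p$ and $N>Hm$ be polylogarithmic in $n$. Then the degree must be at least $n/\mathrm{polylog}(n)$. Alternatively, take $R=2^d$ and $n=N=d^4$, so that tokens have $O(d)$ bits. For large $d$, every network with $H,m,p\le d$ then needs degree at least $2^d$. In both cases one softmax head of width $O(\log N)$ suffices.

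The difficulty in proving this is that a quadratic head can already produce exact zeros and arbitrarily large ratios between weights. For $N\le Hm$ these abilities solve the task at every degree (Proposition 5.5).

Our proof first plants a few records whose keys span all other keys with small coefficients, and then queries a name that they do not use. No record can now outweigh them by more than a factor $(2m)^{\beta/2}$ in any head. Next we show that each priority level uses up about $n/m$ bits of this range, summed over the heads. Comparing the two quantities gives the lower bound, and a construction attains it.

As in [SXY23], we treat a single layer. We do not cover odd powers of negative scores, where the normalizer can cancel.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the networks and datasets. Section 4 proves the two lemmas behind the lower bound. Section 5 determines the degree. Section 6 treats random inputs and randomized networks.

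## 2 Related Work

**Polynomial and kernel attention.** The question of separating two datasets by degree comes from [SXY23]. The weight-independent lower bounds for kernel attention that we know of measure feature dimension or state size. Examples are the capacity bounds of [SIS21, RHN26] and the recall bounds of [AEZ+24].

The closest is due to Opazo [Opa26]. He proves that a minimum inner product task on $d$-bit tokens needs feature dimension $2^{\Omega(d)}$, for a fixed number of heads with an affine readout. His proof multiplies forced weight ratios along a chain of tokens, as our Lemma 4.1 does, and it needs only constant context length.

With $N$ possible queries, however, every kernel has feature dimension at most $N$. When $m>\lceil\log_2N\rceil$, the quantity $\binom{m+\beta-1}{\beta}$ reaches $N$ by $\beta=\lceil\log_2N\rceil$. So at these widths, counting features cannot exclude degrees above $\log_2 N$. Our bound grows linearly in $nR$ even when $N$ is fixed.

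**Lower bounds for one layer.** Summarizing part of a context by its contribution to numerators and denominators is a standard technique [SHT23]. Yu et al. [YJB+26] use a pigeonhole argument against Lipschitz readouts, assuming bounded queries and keys. Hsu and Xu [HX26] apply a volume argument to the value vectors of one head. These bounds apply to softmax, for which our task is easy.

Retrieval with overwrites is studied in [SIS21] and, for one variable, in [LAG+23]. Breaking ties by position with scaled softmax logits is studied in [YSCA24].

**Spanners and linear sketches.** Lemma 4.2 adapts a known maximum-volume argument [AK08, MO18, BMV23] to the constraint of one token per position. Leverage scores were used in [KBKW24] to find the keys that can receive large polynomial attention. Section 6 uses the augmented indexing problem [MNSW98], together with the idea of subtracting known coordinates from a linear sketch [DIPW10].

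## 3 Preliminary

Section 3.1 collects two standard probabilistic facts. Section 3.2 defines the networks, and Section 3.3 defines the datasets.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $e_i$ for a standard basis vector. The symbol $\log$ means $\log_2$, and $\mathsf H_2$ is the binary entropy function. A maximum over the empty set is $0$. The parameters $n,N,m\ge2$ and $R,H,p\ge1$ are integers. We put
$$\Gamma:=H(m+1)\bigl(p+\log(20n)\bigr).$$

### 3.1 Probability Tools

**Fact 3.1.** There are unit vectors $u_1,\dots,u_N\in\mathbb R^m$ such that $|\langle u_a,u_{a'}\rangle|\le\mu:=\sqrt{4\ln N/m}$ whenever $a\ne a'$.

*Proof.* Draw the vectors independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-m\mu^2/2}=2/N^2$. There are fewer than $N^2/2$ pairs. ∎

**Fact 3.2 (Augmented indexing).** Let $C\subseteq[n]$, and let $(b_j)_{j\in C}$ be independent uniform signs. Let $M$ be a function of these signs that takes at most $2^k$ values. Suppose that for each $c\in C$, some function of $M$ and $(b_j)_{j>c}$ predicts $b_c$ with error probability $\epsilon_c$. Then
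$$\sum_{c\in C}\mathsf H_2(\epsilon_c)\ge|C|-k.$$

*Proof.* The entropy of the signs given $M$ is at least $|C|-k$. Expand it by the chain rule in decreasing order of $c$. By Fano's inequality, the term for $c$ is at most $\mathsf H_2(\epsilon_c)$. ∎

### 3.2 Definitions of Functions

An input is $X=(q;z_1,\dots,z_n)$, where $q\in[N]$ and the $z_j$ lie in a finite alphabet. The query token may attend to itself, and we write $z_0:=q$.

**Definition 3.3 (Attention layer).** Each head $h\in[H]$ has weights $\omega_h(q;j,z)\ge0$ and values $V_h(j,z)\in[-1,1]^m$. The *contribution* of token $z$ at position $j$ is
$$\gamma_h(q;j,z):=\omega_h(q;j,z)\cdot\bigl(V_h(j,z),1\bigr)\in\mathbb R^{m+1}.$$
The head computes
$$\bigl(Y_h(X),Z_h(X)\bigr):=\sum_{j=0}^n\gamma_h(q;j,z_j),\qquad o_h(X):=\frac{Y_h(X)}{Z_h(X)}.$$
We require $Z_h(X)>0$ on the datasets, and we write $o(X):=(o_h(X))_{h\in[H]}\in\mathbb R^{Hm}$.

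The layer has *degree* $\beta$ if
$$\omega_h(q;j,z)=|\langle Q_h(q),K_h(j,z)\rangle|^\beta$$
for some maps $Q_h,K_h$ into $\mathbb R^m$.

These maps are unrestricted, so they absorb positional encodings and any token-wise preprocessing. By homogeneity they also absorb positional decay factors. The variant $|1+\langle x,k\rangle|^\beta$ costs one coordinate.

**Definition 3.4 (Network).** A network is a layer together with a readout $\Phi:[N]\times\mathbb R^{Hm}\to\{-1,+1\}$. It *classifies $X$ with precision $p$* if $\Phi(q,y)$ equals the label of $X$ whenever $\|y-o(X)\|_\infty\le2^{-p}$. It *separates* two datasets with precision $p$ if it classifies all their members with precision $p$.

For example, suppose the values are bounded by $A$ and the readout is the sign of an $L$-Lipschitz function with margin $\zeta$. After rescaling the values, this is covered by any $p$ with $2^p>AL/\zeta$. The size of the readout plays no role.

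**Fact 3.5.** Let $L>0$ and $\rho\ge1$.

- **Part 1.** The cube $[-n\rho L,n\rho L]^{m+1}$ can be partitioned into at most $(5n2^p\rho)^{m+1}$ boxes of side at most $2^{-p-1}L$.
- **Part 2.** Suppose $Z>0$, $\|Y\|_\infty\le Z$, $Z'\ge L$ and $\|(Y,Z)-(Y',Z')\|_\infty\le2^{-p-1}L$. Then $\|Y/Z-Y'/Z'\|_\infty\le2^{-p}$.

*Proof.* For Part 1, each coordinate needs $\lceil4n2^p\rho\rceil\le5n2^p\rho$ intervals. Part 2 follows from the identity
$$\frac{Y'}{Z'}-\frac YZ=\frac{(Y'-Y)+(Z-Z')\,Y/Z}{Z'}.\qquad∎$$

### 3.3 Definition of Datasets for Binary Classification

**Definition 3.6 (Latest write).** A *record* is a triple $(a,r,b)\in[N]\times[R]\times\{-1,+1\}$, consisting of a name, a priority and a bit. When placed at position $j\in[n]$, it has *time*
$$t:=(r-1)n+j\in[nR].$$
A record *matches* if its name equals the query $q$. We consider inputs with at least one match. The *winner* is the match with the largest time, and its bit is the label. The dataset $\mathcal D_1$ contains the inputs with label $+1$, and $\mathcal D_0$ contains those with label $-1$.

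The records of an input have distinct times, so the winner is unique.

## 4 Property of Dataset

Section 4.1 shows that any network separating the datasets needs a wide range of attention weights, whatever its kernel. Section 4.2 gives the tool that limits this range for polynomial attention.

### 4.1 Separation Needs a Wide Range of Weights

**Lemma 4.1.** Suppose the following conditions hold.

- A network with arbitrary nonnegative weights separates $\mathcal D_0$ and $\mathcal D_1$ with precision $p$.
- A query $q$ and a set $B\subseteq[n]$ with $|B|\le2Hm$ are given. A non-matching record is *planted* at each position of $B$.
- There are numbers $\ell_h>0$ such that $Z_h(X)\ge\ell_h$ for every input $X$ that has query $q$ and contains the planted records.
- There is $\Lambda\ge0$ such that $\omega_h(q;j,z)\le2^\Lambda\ell_h$ for all $h$, all $j\in[n]\setminus B$ and all matching records $z$.

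Then
$$H(m+1)\Lambda\ge R(n-\Gamma).$$

*Proof.* We may assume $n>\Gamma$. In particular $n>2H(m+1)\ge|B|+2H$.

We process the priorities in increasing order. After round $r$ we will have numbers $L_{h,r}\in[\ell_h,2^\Lambda\ell_h]$ and at most $H$ *guards*. The guards are matching records of priority at most $r$, placed at distinct positions outside $B$. We maintain this invariant: for each $h$, either $L_{h,r}=\ell_h$ or some guard has weight $L_{h,r}$ in head $h$.

Consequently, any input with query $q$ that contains the planted records and these guards has $Z_h\ge L_{h,r}$. We start with no guards and $L_{h,0}=\ell_h$.

**Step 1: the construction in round $r$.** Call a position in $[n]$ free if it holds neither a planted record nor a guard from round $r-1$. For $h=1,\dots,H$ in turn, choose a free position $j$ not yet chosen and a bit $b$ that together maximize $\omega_h(q;j,(q,r,b))$. Let $U_h$ be this maximum, and set
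$$L_{h,r}:=\max\{L_{h,r-1},U_h\},\qquad \rho_h:=L_{h,r}/L_{h,r-1}\ge1.$$
The fourth condition gives $L_{h,r}\le2^\Lambda\ell_h$.

For each $h$ with $L_{h,r}>\ell_h$, an old guard or the record just chosen for $h$ has weight $L_{h,r}$ in head $h$. Keep one such record as a guard for round $r$. The old guards and the chosen records occupy distinct positions, so the invariant is preserved.

Let $J$ be the set of free positions that were not chosen. Then $|J|\ge n-2H(m+1)$. Every $j\in J$ was available when head $h$ made its choice, so
$$\omega_h(q;j,(q,r,\pm1))\le U_h\le\rho_hL_{h,r-1}\qquad(j\in J).\tag{1}$$

**Step 2: different bit patterns have different sums.** For $b\in\{-1,+1\}^J$ define
$$S_h(b):=\sum_{j\in J}\gamma_h(q;j,(q,r,b_j)).$$
By (1), this vector lies in the cube of Fact 3.5 with $L=L_{h,r-1}$ and $\rho=\rho_h$. Partition that cube into boxes as in Part 1 of the fact.

Suppose that $b\ne b'$, and that $S_h(b)$ and $S_h(b')$ share a box for every $h$. Let $\Delta:=\{j\in J:b_j\ne b'_j\}$. We build two inputs $X,X'$ with query $q$:

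- Both contain the planted records and the guards from round $r-1$.
- At each $j\in\Delta$, the input $X$ holds $(q,r,b_j)$ and the input $X'$ holds $(q,r,b'_j)$.
- At every remaining position, both hold the same non-matching record.

These guards have priority less than $r$. So in both inputs the winner is at position $\max\Delta$, and the two labels are opposite. On the other hand,
$$(Y_h,Z_h)(X)-(Y_h,Z_h)(X')=S_h(b)-S_h(b'),$$
because the positions outside $\Delta$ cancel on both sides. Each coordinate of this difference has absolute value at most $2^{-p-1}L_{h,r-1}$, and both denominators are at least $L_{h,r-1}$.

Part 2 of Fact 3.5 now gives $\|o(X)-o(X')\|_\infty\le2^{-p}$. Hence $\Phi(q,o(X))$ must equal both labels, which is a contradiction.

**Step 3: counting.** By Step 2, the tuple of boxes determines $b$. Therefore
$$2^{|J|}\le\prod_{h=1}^H(5n2^p\rho_h)^{m+1}.$$
Taking logarithms and using $|J|\ge n-2H(m+1)$, we obtain
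$$n-\Gamma\le(m+1)\sum_{h=1}^H\log\frac{L_{h,r}}{L_{h,r-1}}.\tag{2}$$
It follows that
$$R(n-\Gamma)\le(m+1)\sum_{h=1}^H\log\frac{L_{h,R}}{\ell_h}\le H(m+1)\Lambda,$$
where the first step sums (2) over $r\in[R]$, and the second step uses $L_{h,R}\le2^\Lambda\ell_h$. ∎

### 4.2 A Few Records Dominate All Keys

In the next lemma, $\mathcal K_j$ stands for the set of keys that can occur at position $j$. The selected keys do not depend on the query vector $x$, which will let us choose the query afterwards.

**Lemma 4.2.** Suppose the following conditions hold.

- $s\ge m$ is an integer, and $\kappa:=ms/(s-m+1)$.
- $I$ is a finite set with $|I|\ge s$.
- $\mathcal K_j\subset\mathbb R^m$ is finite and nonempty for each $j\in I$.

Then there are a set $S\subseteq I$ of size $s$ and vectors $k_i\in\mathcal K_i$ for $i\in S$ such that
$$\langle x,k\rangle^2\le\kappa\,\max_{i\in S}\langle x,k_i\rangle^2$$
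for all $x\in\mathbb R^m$, all $j\in I\setminus S$ and all $k\in\mathcal K_j$.

*Proof.* Fix $\eta>0$. Choose $S$ and $(k_i)_{i\in S}$ to maximize the determinant of
$$G:=\eta I_m+\sum_{i\in S}k_ik_i^\top.$$
Take any $j\in I\setminus S$ and $k_j\in\mathcal K_j$, and put $G':=G+k_jk_j^\top$. Then
$$\begin{aligned}
(s+1)\det G&\ge\sum_{i\in S\cup\{j\}}\det(G'-k_ik_i^\top)\\
&=\det G'\sum_{i\in S\cup\{j\}}\bigl(1-k_i^\top G'^{-1}k_i\bigr)\\
&\ge(s+1-m)\det G'\\
&=(s+1-m)\bigl(1+k_j^\top G^{-1}k_j\bigr)\det G,
\end{aligned}$$
where the first step is maximality, the second and fourth steps are the matrix determinant lemma, and the third step uses $\sum_ik_i^\top G'^{-1}k_i=\operatorname{tr}(I_m-\eta G'^{-1})\le m$.

Thus $k_j^\top G^{-1}k_j\le m/(s-m+1)$. By Cauchy–Schwarz,
$$\langle x,k_j\rangle^2\le(k_j^\top G^{-1}k_j)(x^\top Gx)\le\frac m{s-m+1}\Bigl(\eta\|x\|_2^2+s\max_{i\in S}\langle x,k_i\rangle^2\Bigr).$$
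There are finitely many choices of $S$ and $(k_i)$, so one of them is a maximizer along a sequence $\eta\to0$. That choice satisfies the lemma. ∎

## 5 Binary Classification

Section 5.1 gives the high-degree constructions, and Section 5.2 rules out low degrees. Section 5.3 combines the two. Section 5.4 examines the hypotheses of the lower bound.

### 5.1 High-Degree Polynomial Attention

We begin with one head and a threshold readout of the kind used in [SXY23].

**Lemma 5.1.** Let $m\ge16\ln N$ and $\beta\ge2nR+\log n+2$.

- **Part 1.** There is a head of degree $\beta$ and width $m$ whose first output coordinate is at least $1/2$ on $\mathcal D_1$ and at most $-1/2$ on $\mathcal D_0$. Its queries and keys have norm at most $2$.
- **Part 2.** A softmax head of width $m+1$ achieves the same margin.

*Proof.* Take the vectors of Fact 3.1, for which $\mu\le1/2$. Regard the query token as a match with time $0$ and bit $0$.

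**Proof of Part 1.** Use the query vector $u_q$. Give a token with name $a$, time $t$ and bit $b$ the key $4^{t/\beta}u_a$ and the value $be_1$.

A match has weight $4^t$. The non-matching records have total weight at most $n4^{nR}2^{-\beta}\le1/4$. If the winner has time $t$, then all other tokens together weigh at most
$$\sum_{t'=0}^{t-1}4^{t'}+\frac14<\frac{4^t}3.$$
So the first output coordinate, multiplied by the label, is at least $(1-1/3)/(1+1/3)=1/2$.

**Proof of Part 2.** Use the query $(\beta\ln4\cdot u_q,\,1)$, the keys $(u_a,\,(t-\beta)\ln4)$ and the same values. A match again has weight $4^t$, and any other record has weight at most $4^t2^{-\beta}$. The computation of Part 1 applies. ∎

To reach the optimal degree, we divide the times among the heads and among the value coordinates.

**Lemma 5.2.** Suppose the following conditions hold.

- $m>4\ln N$.
- $w:=p-\lceil\log n\rceil-4$ is at least $1$.
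- $\displaystyle\beta\ge\Bigl\lceil\frac{nR}{Hmw}\Bigr\rceil\cdot\frac{2(p+\log n)}{\log\bigl(m/(4\ln N)\bigr)}$.

Then some network of degree $\beta$, with $H$ heads of width $m$, separates $\mathcal D_0$ and $\mathcal D_1$ with precision $p$.

*Proof.* Take the vectors of Fact 3.1, and set
$$E:=\Bigl\lceil\frac{nR}{Hmw}\Bigr\rceil,\qquad\lambda:=2^{w+3}n^2,\qquad\theta:=\frac n\lambda=\frac{2^{-w}}{8n}.$$
The definition of $w$ gives $2^{-p}\le\theta/2$ and $\log\lambda\le p+\log n$. The condition on $\beta$ therefore gives $\lambda^E\mu^\beta\le1$.

**The layer.** Map the times $[nR]$ injectively to tuples $(h,k,i,v)\in[H]\times[E]\times[m]\times[w]$, so that later times receive lexicographically larger tuples. Every head uses the query vector $u_q$. The query token has key $\lambda^{1/\beta}u_q$ and value $0$.

Consider a record with name $a$, bit $b$ and tuple $(h,k,i,v)$. In head $h$ it has
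$$\text{key }\lambda^{k/\beta}u_a\qquad\text{and}\qquad\text{value }b\,2^{v-1-w}e_i.$$
In the other heads its key and value are $0$. Its weight in head $h$ is $\lambda^k$ if it matches, and at most $\lambda^E\mu^\beta\le1$ otherwise. The query token has weight $\lambda$.

**The output of one head.** Fix $h$. Let $k^*$ be the largest $k$ among the matches assigned to head $h$, with $k^*=1$ if there are none. Call the matches in this head with $k=k^*$ *leading*, and put $W:=\lambda^{k^*}$.

The largest weight in the head is $W$, so $W\le Z_h\le2nW$. Every record that is not leading has weight at most $W/\lambda$. Hence
$$o_{h,i}=\frac W{Z_h}\bigl(2^{-w}\sigma_i+\xi_i\bigr),\qquad|\xi_i|\le\theta,$$
where $\sigma_i$ is the sum of $b\,2^{v-1}$ over the leading records assigned to coordinate $i$.

If there is no such record, then $|o_{h,i}|\le\theta$. Otherwise these records have distinct $v$. So $\sigma_i$ is a nonzero integer whose sign is the bit of the latest of them. In that case $o_{h,i}$ has the same sign, and
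$$|o_{h,i}|\ge\frac{2^{-w}-\theta}{2n}\ge3\theta.$$

**The readout.** Given $y$, find the lexicographically last pair $(h,i)$ with $|y_{h,i}|>2\theta$, and output the sign of $y_{h,i}$. If there is no such pair, output $+1$.

When $\|y-o(X)\|_\infty\le\theta/2$, the pairs above the threshold are exactly those that have a leading record. The winner is leading, it belongs to the last such pair, and it is the latest leading record there. So the readout returns its bit. ∎

### 5.2 Low-Degree Polynomial Attention

**Theorem 5.3.** Suppose a network of degree $\beta$, with $H$ heads of width $m$, separates $\mathcal D_0$ and $\mathcal D_1$ with precision $p$.

- **Part 1.** If $N>Hm$, then $\displaystyle\beta\ge\frac{R(n-\Gamma)}{H(m+1)\log m}$.
- **Part 2.** If $N\ge2Hm$, then $\displaystyle\beta\ge\frac{2R(n-\Gamma)}{H(m+1)\log(2m)}$.

*Proof.* We may assume $n>\Gamma$. For Part 1 take $s=m$, so that $\kappa=m^2$ in Lemma 4.2. For Part 2 take $s=2m-1$, so that $\kappa=2m-1$. In both cases $Hs<N$ and $Hs\le2Hm<n$.

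For $h=1,\dots,H$ in turn, apply Lemma 4.2 to the positions not yet used, with
$$\mathcal K_j:=\{K_h(j,z):z\text{ is a record}\}.$$
At each of the $s$ selected positions, plant a record that has the selected key. Let $B$ be the set of all $Hs$ planted positions, and let $z_i$ be the record planted at $i\in B$.

The planted records use fewer than $N$ names. Choose a query $q$ that none of them matches, and set
$$\ell_h:=\max_{i\in B\cup\{0\}}\omega_h(q;i,z_i).$$
Apply the conclusion of Lemma 4.2 with $x=Q_h(q)$, and raise it to the power $\beta/2$. For every $j\in[n]\setminus B$ and every record $z$, we get
$$\omega_h(q;j,z)\le\kappa^{\beta/2}\ell_h.\tag{3}$$

Consider any input with query $q$ that contains the planted records. Such inputs exist because $|B|<n$, and they satisfy $Z_h\ge\ell_h$. Moreover $\ell_h>0$, since otherwise (3) would force $Z_h=0$.

Lemma 4.1 therefore applies with $\Lambda=\frac\beta2\log\kappa$, and gives
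$$H(m+1)\cdot\frac\beta2\log\kappa\ge R(n-\Gamma).$$
Substituting the two values of $\kappa$ proves both parts. ∎

### 5.3 Main Result

**Theorem 5.4 (Main result, formal version of Theorem 1.3).** Let $\beta^*$ be the least positive even degree at which a network with $H$ heads of width $m$ separates $\mathcal D_0$ and $\mathcal D_1$ with precision $p$. Set $\beta^*=\infty$ if there is none.

- **Part 1.** If $m\ge16\ln N$ and $p\ge2$, then $\beta^*\le2nR+\log n+4$.
- **Part 2.** If $N>Hm$ and $\Gamma\le n/2$, then $\beta^*\ge nR/(3Hm\log m)$.
- **Part 3.** Let $n,m\to\infty$ with $Hmp=o(n)$, $\log n=o(p)$, $N\ge2Hm$ and $\log\log N=o(\log m)$. Then, uniformly in $R\ge1$,
$$\beta^*=(2+o(1))\,\frac{nR}{Hm\log m}.$$

*Proof.* Part 1 is Lemma 5.1 with the sign as readout. Part 2 follows from Part 1 of Theorem 5.3 and $m+1\le3m/2$.

For Part 3, we have $\Gamma=o(n)$, so Part 2 of Theorem 5.3 gives the lower bound. For the upper bound, the quantities in Lemma 5.2 satisfy
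$$\frac{p+\log n}w\to1,\qquad\frac{nR}{Hmw}\to\infty,\qquad\frac{\log(m/(4\ln N))}{\log m}\to1.$$
Rounding the degree up to an even integer adds at most $2$. This is negligible because $Hm\log m\le Hm\log n=o(n)$. ∎

Part 3 covers, for instance, $H=m=p=\lceil n^{1/4}\rceil$ with $N=n$. It also covers $H=1$ and $m=p=\lceil\log^2n\rceil$ with $N=2m$.

### 5.4 The Role of the Hypotheses

The condition $N>Hm$ is exactly what the lower bound needs. The restriction on $Hmp$ is necessary up to a factor $O(\log(NR))$.

**Proposition 5.5.** In each of the following cases, for every $\beta>0$, some network of degree $\beta$ separates $\mathcal D_0$ and $\mathcal D_1$ with precision $p$.

- **Part 1.** $N\le Hm$ and $p\ge2$.
- **Part 2.** $Hmw\ge n\lceil\log(2NR)\rceil$, where $w=p-\lceil\log n\rceil-4$.

**Proof of Part 1.** Give each name $a$ its own pair $(h(a),i(a))\in[H]\times[m]$. In every head, the query vector and the key of the query token are both $e_{i(q)}$, and that token has value $0$. A record with name $a$, time $t$ and bit $b$ has value $be_1$. Its key is $4^{t/\beta}e_{i(a)}$ in head $h(a)$ and $0$ elsewhere.

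In head $h(q)$, matches have weight $4^t$ and other records have weight $0$. As in Lemma 5.1, this head returns the label with margin $1/2$.

**Proof of Part 2.** Make all weights equal to $1$. Encode the $n$ records in binary, and distribute the bits among the $Hm$ output coordinates, at most $w$ to each. Within a coordinate, give the bits distinct place values from $2^{-1},\dots,2^{-w}$. The value of a record is the sum of its own bits times their place values, and the query token has value $0$.

Each output coordinate is then a multiple of $2^{-w}/(n+1)$, and this spacing exceeds $2\cdot2^{-p}$. So the readout can recover the entire input. ∎

The form $|z|^\beta$ was used only to limit the range of the weights when queries and keys are unbounded. When they are bounded, other kernels obey a similar law.

**Corollary 5.6.** Suppose a network with weights $g(\langle Q_h(q),K_h(j,z)\rangle)\ge0$ separates $\mathcal D_0$ and $\mathcal D_1$ with precision $p$, and that $\Gamma\le n/2$.

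- **Part 1.** Let $g$ be any polynomial of degree $\beta\ge1$. Suppose its coefficients and all query and key entries are integers of absolute value at most $2^k$, where $k\ge1$. Then $\beta=\Omega\bigl(nR/(Hm(k+\log m))\bigr)$.
- **Part 2.** If $g=\exp$ and all logits lie in an interval of length $D$, then $D=\Omega(nR/(Hm))$.

*Proof.* Fix any query. Apply Lemma 4.1 with $B=\emptyset$ and with $\ell_h$ equal to the least positive weight of head $h$. In Part 1, positive weights lie between $1$ and $(\beta+1)2^k(m4^k)^\beta$, so we may take $\Lambda=O(\beta(k+\log m))$. In Part 2 we may take $\Lambda=D\log e$. ∎

So softmax also needs a wide range of weights. It obtains that range from query and key entries of magnitude $O(nR)$, as in Lemma 5.1. By Theorem 5.3, no choice of entries does the same for a low power.

## 6 Random Dataset

The hard inputs of Section 5 depend on the network. The networks of [SXY23] have random parameters and succeed on each input with high probability. To exclude guarantees of that kind, we need a hard distribution that is fixed in advance.

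We give one for $R=1$. We do not know whether the factor $R$ persists for randomized networks. Section 6.1 defines the distribution, Section 6.2 states the result, and Sections 6.3 and 6.4 prove it.

### 6.1 Definition of Dataset

Since $R=1$, we write a record as $(a,b)$.

**Definition 6.1.** Let $\alpha\in(0,1)$. Draw the following uniformly and independently: a query $q$, records $z_1,\dots,z_n$, signs $b_1,\dots,b_n$, and a position $c\in[n]$. Let $C\subseteq[n]$ contain $c$, and contain each other position independently with probability $1-\alpha$.

The input holds $(q,b_j)$ at each $j\in C$ with $j\le c$. At every other position $j$ it holds $z_j$. We call its distribution $\mathcal P_\alpha$.

The label is $b_c$ unless some $z_j$ has name $q$, which happens with probability at most $n/N$.

### 6.2 Main Result

**Theorem 6.2.** Suppose the following conditions hold.

- A network has degree $\beta$ and $H$ heads of width $m$.
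- With probability at least $1-\delta$, it classifies $X\sim\mathcal P_\alpha$ with precision $p$.
- $\delta+n/N\le1/2$.

Then
$$1-\mathsf H_2\Bigl(\delta+\frac nN\Bigr)\le\frac{\frac12H(m+1)\beta\log(2m)+\Gamma}{(1-\alpha)n}+\frac{4Hm}{\alpha n}.$$

**Corollary 6.3.** Let $n\to\infty$ with $\Gamma=o(n)$ and $n=o(N)$.

- **Part 1.** If $\beta=o(n/(Hm\log m))$, then every network of degree $\beta$ classifies $X\sim\mathcal P_{1/2}$ with precision $p$ with probability at most $1/2+o(1)$.
- **Part 2.** Suppose a network of degree $\beta$ with random parameters classifies each input with precision $p$ with probability $1-o(1)$, uniformly over inputs. Then
$$\beta\ge(2-o(1))\,\frac n{H(m+1)\log(2m)}.$$

*Proof.* In Part 1, let $\delta$ be the failure probability. Either $\delta+n/N>1/2$, or Theorem 6.2 gives $\mathsf H_2(\delta+n/N)\ge1-o(1)$. In both cases $\delta\ge1/2-o(1)$.

In Part 2, take $\alpha=\sqrt{Hm/n}=o(1)$. By averaging, some fixed choice of the parameters has $\delta=o(1)$ on $\mathcal P_\alpha$. Apply Theorem 6.2 to that choice. ∎

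In particular, randomization with vanishing error does not improve the constant $2$ in this regime.

### 6.3 Few Positions Escape the Random Records

We use a *reference experiment* for $W:=(q,z_1,\dots,z_n,C)$. In it, $q$ and the $z_j$ are drawn as before, and $C$ contains every position independently with probability $1-\alpha$. Write $\mathbb E_0$ for its expectation.

Given $c$, the law of $W$ in Definition 6.1 is the reference law conditioned on $c\in C$. So for any function $f$,
$$\mathbb E[f(W,c)]=\frac1{(1-\alpha)n}\,\mathbb E_0\Bigl[\sum_{c\in C}f(W,c)\Bigr].\tag{4}$$

Call a pair $(j,z)$ *exposed in head $h$* if some $x\in\mathbb R^m$ satisfies
$$\langle x,K_h(j,z)\rangle^2>(2m-1)\max_{i\in[n]\setminus(C\cup\{j\})}\langle x,K_h(i,z_i)\rangle^2.$$
Call a position $j\in C$ *bad* if $(j,(q,+1))$ or $(j,(q,-1))$ is exposed in some head, and *good* otherwise. The set $\mathrm{Bad}$ of bad positions depends only on $W$.

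**Lemma 6.4.** $\mathbb E_0|\mathrm{Bad}|\le4Hm(1-\alpha)/\alpha$.

*Proof.* Let $\pi_{h,j}$ be the probability, in the reference experiment, that $(j,z_j)$ is exposed in head $h$. Exposure at $j$ is independent of the event $j\in C$.

Fix $h$ and $W$. We claim that at most $2m-1$ positions $j\notin C$ have $(j,z_j)$ exposed in head $h$. This is clear if $|[n]\setminus C|\le2m-1$. Otherwise apply Lemma 4.2 with $s=2m-1$ to the singletons $\{K_h(j,z_j)\}$ for $j\notin C$. Only the selected positions can be exposed.

Taking expectations gives $\alpha\sum_j\pi_{h,j}\le2m$.

The query is uniform and independent of $C$ and the $z_i$. Hence the probabilities that $(j,(q,+1))$ and $(j,(q,-1))$ are exposed in head $h$ add up to $2\pi_{h,j}$. A union bound gives
$$\mathbb E_0|\mathrm{Bad}|\le(1-\alpha)\sum_{h,j}2\pi_{h,j}\le\frac{4Hm(1-\alpha)}\alpha.\qquad∎$$

### 6.4 Proof of Theorem 6.2

**The message.** Fix $W$, and put $\ell_h:=\max_{i\in[n]\setminus C}\omega_h(q;i,z_i)$. A match at a good position has weight at most $(2m)^{\beta/2}\ell_h$ in head $h$. Define
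$$S_h:=\sum_{j\text{ good}}\gamma_h(q;j,(q,b_j)).$$
If $\ell_h=0$, then $S_h=0$. Otherwise $S_h$ lies in the cube of Fact 3.5 with $L=\ell_h$ and $\rho=(2m)^{\beta/2}$.

Let $M$ consist of the signs at the bad positions and, for each head with $\ell_h>0$, the box that contains $S_h$. The message $M$ does not depend on $c$. It takes at most $2^{k+|\mathrm{Bad}|}$ values, where
$$k:=\tfrac12H(m+1)\beta\log(2m)+\Gamma.$$

**The predictor.** Given $c\in C$, the message $M$ and the signs $(b_j)_{j\in C,\,j>c}$, we estimate $(Y_h,Z_h)$ as follows.

1. Start from the upper corner of the box of $S_h$, or from $0$ if $\ell_h=0$.
2. Subtract the contributions of $(q,b_j)$ at the good positions $j>c$.
3. Add the contributions of the query token, of the records $z_j$ present in the input, and of $(q,b_j)$ at the bad positions $j\le c$.

All these contributions are determined by $W$ and the given data. The result $(\widehat Y_h,\widehat Z_h)$ exceeds $(Y_h,Z_h)$ in each coordinate by an amount in $[0,2^{-p-1}\ell_h]$. In particular, it is exact when $\ell_h=0$.

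Every $z_i$ with $i\notin C$ is present in the input, so $\widehat Z_h\ge Z_h\ge\ell_h$. By Part 2 of Fact 3.5, the vector $y:=(\widehat Y_h/\widehat Z_h)_h$ satisfies $\|y-o(X)\|_\infty\le2^{-p}$.

We predict $b_c$ by $\Phi(q,y)$. Let $\epsilon(W,c)$ be the probability, over the signs, that this prediction is wrong. It is right whenever the network classifies $X$ with precision $p$ and no $z_j$ has name $q$. Thus
$$\mathbb E[\epsilon(W,c)]\le\delta+n/N\le1/2.\tag{5}$$

**The entropy bound.** We conclude that
$$\begin{aligned}
\mathsf H_2(\delta+n/N)&\ge\mathbb E\bigl[\mathsf H_2(\epsilon(W,c))\bigr]\\
&=\frac1{(1-\alpha)n}\,\mathbb E_0\Bigl[\sum_{c\in C}\mathsf H_2(\epsilon(W,c))\Bigr]\\
&\ge\frac{\mathbb E_0\bigl[|C|-k-|\mathrm{Bad}|\bigr]}{(1-\alpha)n}\\
&\ge1-\frac k{(1-\alpha)n}-\frac{4Hm}{\alpha n}.
\end{aligned}$$
Here the first step uses (5), the concavity of $\mathsf H_2$ and its monotonicity on $[0,1/2]$. The second step is (4), and the third applies Fact 3.2 for each fixed $W$. The last step uses $\mathbb E_0|C|=(1-\alpha)n$ and Lemma 6.4. ∎

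## References

[AEZ+24] S. Arora, S. Eyuboglu, M. Zhang, et al. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024.

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[BMV23] A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.

[DIPW10] K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. SODA, 2010.

[HX26] D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

[KBKW24] R. Kannan, C. Bhattacharyya, P. Kacham and D. Woodruff. LevAttention: Time, space, and streaming efficient algorithm for heavy attentions. arXiv preprint, 2024.

[KMZ23] P. Kacham, V. Mirrokni and P. Zhong. PolySketchFormer: Fast transformers via sketching polynomial kernels. arXiv:2310.01655, 2023.

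[KVPF20] A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. ICML, 2020.

[LAG+23] B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Exposing attention glitches with flip-flop language modeling. NeurIPS, 2023.

[MNSW98] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998.

[MO18] A. Mikhalev and I. Oseledets. Rectangular maximum-volume submatrices and their applications. *Linear Algebra and its Applications*, 2018.

[Opa26] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.

[RHN26] N. Rux, J. Hertrich and S. Neumayer. Quasi linear kernel attention with infinite capacity. arXiv:2609.35349, 2026.

[SHT23] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.

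[SIS21] I. Schlag, K. Irie and J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.

[SXY23] Z. Song, G. Xu and J. Yin. The expressibility of polynomial based attention scheme. arXiv:2310.20051, 2023.

[VSP+17] A. Vaswani, N. Shazeer, N. Parmar, et al. Attention is all you need. NeurIPS, 2017.

[YJB+26] P. Yu, H. Jiang, Z. Bao, et al. The effect of attention head count on transformer approximation. 2026.

[YSCA24] A. Yang, L. Strobl, D. Chiang and D. Angluin. Simulating hard attention using soft attention. arXiv preprint, 2024.
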